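\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\x}{\mathbf{x}}
\newcommand{\ep}{\varepsilon}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\corr}{corr}
\DeclareMathOperator{\pr}{pr}

\title{\bf A first-break perspective on correlation in tree stick-breaking models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Horiguchi, Chan and Ma showed that the tree behind a stick-breaking prior governs its dependence across covariates. Under natural conditions a lopsided tree keeps the prior correlation above $1/3$, while a balanced tree lets it tend to zero. This note derives their exact formulas and their bounds from one identity, obtained by removing the first break of the stick. The argument handles both trees together and needs no series, no counting of leaves and no calculus. A separate argument then sharpens their asymptotic comparison: the lopsided tree has the larger correlation whenever there are at least sixteen leaves, and this can fail with four or eight.
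\end{abstract}

\noindent{\it Keywords:} Bayesian nonparametrics, binary tree, dependent random measure, first-step analysis, tie probability.

\section{Introduction}

Covariate-dependent mixture models often share one set of atoms across covariate values and let only the weights vary. The prior covariance between the mixing measures at $\x$ and $\x'$ is then proportional to $a_{\x,\x'}$, the expected inner product of the two weight vectors. \citet{HCM}, hereafter HCM, study weights obtained by breaking a stick along a binary tree. Their main theoretical result, Theorem~2 with its Corollary~2.1, evaluates $a_{\x,\x'}$ for lopsided and balanced trees and deduces that only the former impose a floor on the correlation as the tree grows.

Their proof is elementary, but it works leaf by leaf and treats each tree separately. The lopsided formula is taken from a series calculation of \citet{RD}, with a correction for the last weight. The balanced formula comes from factoring each leaf's contribution along its path, counting leaves by their number of right turns, and applying the binomial theorem. The lower bounds take two more arguments, one of which rests on the sign of the derivative of $x/(1-x)+x^{K-1}(1-2x)/(1-x)$.

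Can one argument replace these four? It can, by working at the root. If a tree $\tau$ has left and right subtrees $\tau_0$ and $\tau_1$, then
\[
a(\tau)=c\,a(\tau_0)+d\,a(\tau_1),
\]
where $c$ and $d$ are two mixed moments of a single break. Growing a lopsided tree therefore iterates $a\mapsto c+da$, and growing a balanced tree iterates $a\mapsto(c+d)a$. This gives both formulas. The identity is also increasing in $c$ and $d$, so both lower bounds come from comparison with a stick that is always cut in half.

Section~\ref{sec:model} sets out the model and Section~\ref{sec:corr} states the results. Theorems~\ref{thm:cov} and~\ref{thm:main} and Corollary~\ref{cor:bounds} are due to HCM and keep their numbering. Their proofs, in Sections~\ref{pf:cov}--\ref{pf:bounds}, use no result from that paper or from \citet{RD}. Proposition~\ref{prop:16} is an addition on which those proofs do not depend.

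Several ideas used here come from earlier work. Decomposition at the first break is classical. It underlies the distributional equation of \citet{Seth} for the Dirichlet process, the treatment of random means in \citet{Hjort}, and the moment recursions for multiplicative cascades in \citet{KP}. What this note contributes is its application to HCM's theorem, together with the monotonicity argument for the bounds. The link between second moments and tie probabilities is due to \citet{JLP} and, across groups, to \citet{FLPR}. For infinite lopsided trees, \citet[Appendix~B]{BCL} also compute the cross moment as a series, and \citet{Lee} study how small the resulting correlation can be.

\section{Stick-breaking models on a binary tree}
\label{sec:model}

Let $\tau$ be a finite rooted tree in which every node has zero or two children. Nodes are labeled by binary strings: the root is $\emptyset$, and $\ep$ has left child $\ep0$ and right child $\ep1$. Write $B(\tau)$ for the set of leaves and $K$ for their number. The tree is \emph{lopsided} if every left child is a leaf. It is \emph{balanced} if all leaves have the same depth $m$, so that $K=2^m$.

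\begin{definition}
\label{def:model}
Attach to each binary string $\ep$ a $[0,1]$-valued process $\{V_{\x,\ep}:\x\in\mathcal X\}$ such that
\begin{enumerate}
\item[(i)] the collections of processes at different depths are mutually independent;
\item[(ii)] every process has the same law, that of $\{V_{\x}:\x\in\mathcal X\}$;
\item[(iii)] $\pr(0<V_{\x}<1)>0$ for every $\x$.
\end{enumerate}
The weight of a leaf $\ep=\ep_1\cdots\ep_n$ and the tree stick-breaking measure are
\[
W_{\x,\ep}=\prod_{l:\,\ep_l=0}V_{\x,\ep_1\cdots\ep_{l-1}}
\prod_{l:\,\ep_l=1}(1-V_{\x,\ep_1\cdots\ep_{l-1}}),
\qquad
G_{\x}=\sum_{\ep\in B(\tau)}W_{\x,\ep}\,\delta_{\theta_\ep},
\]
where the atoms $\theta_\ep$ are i.i.d.\ from $G_0$ and independent of the splitting processes.
\end{definition}

Each break preserves length, so the weights sum to one. Condition (i) is HCM's tail-free condition, and it permits any dependence within a level. Condition (ii) is the hypothesis of their Theorem~2. Condition (iii) is weaker than their standing assumption of full support on $[0,1]$.

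\section{Impact of the first break on cross-covariate correlation}
\label{sec:corr}

This section states the moment formulas and bounds, illustrates them on small trees, and determines how many leaves the comparison between the two trees requires.

\subsection{Moments and bounds}

The first result reduces covariances to a property of the weights. It does not involve a tree.

\begin{theorem}
\label{thm:cov}
Let $G_{\x}=\sum_k W_{\x,k}\delta_{\theta_k}$ be a finite or countable sum, with nonnegative weights summing to one and with atoms i.i.d.\ from $G_0$ and independent of the weights. Put $a_{\x,\x'}=\sum_kE(W_{\x,k}W_{\x',k})$. For measurable sets $A$ and $A'$, we have $E\{G_{\x}(A)\}=G_0(A)$ and
\[
\Cov\{G_{\x}(A),G_{\x'}(A')\}=\{G_0(A\cap A')-G_0(A)G_0(A')\}\,a_{\x,\x'}.
\]
In particular, if $0<G_0(A)<1$, then
\begin{equation}
\label{eq:rho}
\rho:=\corr\{G_{\x}(A),G_{\x'}(A)\}=\frac{a_{\x,\x'}}{(a_{\x,\x}\,a_{\x',\x'})^{1/2}}.
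\end{equation}
\end{theorem}

For the main theorem, fix $\x$ and $\x'$, which may coincide, and set
\begin{gather*}
c=E(V_{\x}V_{\x'}),\qquad d=E\{(1-V_{\x})(1-V_{\x'})\},\\
e=1-d=E(V_{\x})+E(V_{\x'})-E(V_{\x}V_{\x'}).
\end{gather*}
If one observation at $\x$ and one at $\x'$ descend the tree, then $c$ and $d$ are the probabilities that both turn left and that both turn right at the root. The probability that they reach the same leaf is $a_{\x,\x'}$.

\begin{theorem}
\label{thm:main}
Under Definition~\ref{def:model}, $e>0$, and the lopsided tree with $K$ leaves has
\[
a_{\x,\x'}=\frac ce+\Big(1-\frac ce\Big)(1-e)^{K-1}\xrightarrow[K\to\infty]{}\frac ce .
\]
The balanced tree with $2^m$ leaves has
\[
a_{\x,\x'}=(c+d)^m=\{1-E(V_{\x})-E(V_{\x'})+2E(V_{\x}V_{\x'})\}^m\xrightarrow[m\to\infty]{}0 .
\]
\end{theorem}

Write $\rho_L(K)$ and $\rho_B(K)$ for the correlation \eqref{eq:rho} under the lopsided and balanced trees with $K$ leaves, and let
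\[
r=\frac{E(V_{\x}V_{\x'})}{\{E(V_{\x}^2)E(V_{\x'}^2)\}^{1/2}} .
\]

\begin{corollary}
\label{cor:bounds}
Assume in addition that $E(V_{\x})=E(V_{\x'})=1/2$ and $\Cov(V_{\x},V_{\x'})\ge0$.
\begin{enumerate}
\item[(a)] $\rho_L(K)\ge 1/3+(2/3)4^{1-K}$ and $\rho_B(2^m)\ge2^{-m}$.
\item[(b)] If $\pr(V_{\x}\ne V_{\x'})>0$, then $0<r<1$ and $\rho_B(2^m)=r^m\to0$ as $m\to\infty$.
\item[(c)] In that case $\rho_L(2^m)>\rho_B(2^m)$ for all $m\ge\log3/\log(1/r)$.
\end{enumerate}
\end{corollary}

HCM state (b) and (c) for splitting variables with positive variances and correlation less than one. These conditions imply $\pr(V_{\x}\ne V_{\x'})>0$, so their statements are covered.

\subsection{Numerical illustration on small trees}

Some restriction on $m$ is needed in part (c), as the following example shows.

\begin{example}
\label{ex:small}
Let $V_{\x}=1/2+\sqrt{0.245}\,\xi$ and $V_{\x'}=1/2+\sqrt{0.205}\,\xi'$, where $\xi$ and $\xi'$ are symmetric random signs with correlation $0.224/\sqrt{0.245\times0.205}\approx0.9995$. For the pairs $(\x,\x)$, $(\x',\x')$ and $(\x,\x')$, the common value of $c$ and $d$ is $0.495$, $0.455$ and $0.474$, respectively. Theorem~\ref{thm:main} gives the following rounded values, where the three $a$ columns refer to the lopsided tree.
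\begin{center}
\upshape
\begin{tabular}{rccccc}
\toprule
$K$ & $a_{\x,\x}$ & $a_{\x',\x'}$ & $a_{\x,\x'}$ & $\rho_L(K)$ & $\rho_B(K)$\\
\midrule
4 & 0.982600 & 0.850418 & 0.911669 & 0.99732 & 0.99756\\
8 & 0.980342 & 0.835529 & 0.901672 & 0.99627 & 0.99635\\
16 & 0.980199 & 0.834864 & 0.901142 & 0.99616 & 0.99513\\
\bottomrule
\end{tabular}
\end{center}
Thus the lopsided tree has the smaller correlation at $K=4$ and at $K=8$.
\end{example}

\subsection{Number of leaves needed for the comparison}

The threshold in Corollary~\ref{cor:bounds}(c) diverges as $r\to1$. HCM nevertheless report that, empirically, the order reverses only for very small trees, such as those with four or eight leaves. The next result confirms their observation for every admissible splitting law.

\begin{proposition}
\label{prop:16}
In the setting of Corollary~\ref{cor:bounds}, let $V_{\x}$ and $V_{\x'}$ have positive variances and correlation less than one. Then $\rho_L(K)>r^4$ for all $K\ge2$. Hence $\rho_L(K)>\rho_B(K)$ whenever $K=2^m\ge16$. For $K=4$ and $K=8$ the opposite strict inequality can hold, even when the splitting variables have full support.
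\end{proposition}

\section{Discussion}

The root identity holds for every finite binary tree, and so does the argument for Corollary~\ref{cor:bounds}(a). Under the assumptions of that corollary it gives $\rho\ge\sum_{\ep\in B(\tau)}4^{-|\ep|}$, where $|\ep|$ is the depth of $\ep$. This is the probability that two independent fair-coin walks reach the same leaf. The floor for the lopsided tree thus comes from its leaves near the root, which remain however large the tree becomes.

Proposition~\ref{prop:16} uses the mean-$1/2$ assumption to make $c$ and $d$ equal. The corresponding threshold for other means is not determined here. This note also does not revisit HCM's auxiliary results on smoothness and truncation, or their study of posterior inference.

\bigskip
\begin{center}
{\large\bf SUPPLEMENTARY MATERIAL}
\end{center}

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:cov}}
\label{pf:cov}

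\begin{proof}
Given all the weights, $G_{\x}(A)$ has mean $\sum_kW_{\x,k}G_0(A)=G_0(A)$, a constant. The covariance is therefore the expectation of the conditional covariance. Since distinct atoms are independent, the latter equals
\[
\sum_kW_{\x,k}W_{\x',k}\{G_0(A\cap A')-G_0(A)G_0(A')\}.
\]
Bounded convergence justifies these steps for infinite sums. Dividing by the standard deviations gives \eqref{eq:rho}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
By condition (iii),
\[
1-c-d=E\{V_{\x}(1-V_{\x'})+(1-V_{\x})V_{\x'}\}\ge E\min(V_{\x},1-V_{\x})>0 .
\]
Hence $0\le d\le c+d<1$ and $e>0$, so the limits follow from the formulas.

Write $a(\tau)$ for $a_{\x,\x'}$ on the tree $\tau$. A single leaf has $a=1$. Any other tree has subtrees $\tau_0$ and $\tau_1$ below its root. Its weights at $\x$ are $V_{\x,\emptyset}$ times those of $\tau_0$ and $1-V_{\x,\emptyset}$ times those of $\tau_1$, and likewise at $\x'$. The root is independent of the deeper levels, so
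\begin{equation}
\label{eq:root}
a(\tau)=c\,a(\tau_0)+d\,a(\tau_1).
\end{equation}
The subtrees again satisfy Definition~\ref{def:model} with the same $c$ and $d$, so \eqref{eq:root} determines $a$ from the shape of the tree.

In a balanced tree, both subtrees are balanced with one level fewer. Each level thus multiplies $a$ by $c+d$, giving $a=(c+d)^m$.

In a lopsided tree, $\tau_0$ is a leaf and $\tau_1$ is lopsided with one leaf fewer. Then \eqref{eq:root} reads $a(\tau)-c/e=d\,\{a(\tau_1)-c/e\}$, giving $a-c/e=d^{K-1}(1-c/e)$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:bounds}}
\label{pf:bounds}

\begin{proof}
Here $c=d=1/4+\Cov(V_{\x},V_{\x'})\ge1/4$.

(a) The squared weights sum to at most one, so $\rho\ge a_{\x,\x'}$ by \eqref{eq:rho}. Recursion \eqref{eq:root} only adds and multiplies nonnegative numbers, so $a_{\x,\x'}$ is at least its value at $c=d=1/4$. That value is the stated bound, by Theorem~\ref{thm:main} with every split equal to $1/2$.

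(b) Theorem~\ref{thm:main} gives $a_{\x,\x'}=\{2E(V_{\x}V_{\x'})\}^m$, and similarly for $a_{\x,\x}$ and $a_{\x',\x'}$. Thus $\rho_B(2^m)=r^m$, with $r>0$. By Cauchy--Schwarz, $r<1$ unless $V_{\x}$ and $V_{\x'}$ are almost surely proportional. Having the same nonzero mean, they would then be almost surely equal.

(c) For such $m$, parts (a) and (b) give $\rho_B(2^m)=r^m\le1/3<\rho_L(2^m)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:16}}

\begin{proof}
Let $\pr(N=j)=2^{-j}$ for $j\ge1$, so that $E(N)=2$ and $E(N^2)=6$. Put $D=\min(N,K-1)$. When $c=d=t/2$, the lopsided tree has $a=E(t^D)$. Indeed, both sides equal $1$ for $K=1$, and increasing $K$ by one applies the map $a\mapsto(t/2)(1+a)$ to each.

Now fix $K\ge2$. For $z\in[0,1]$ write $t=(1+z)/2$ and $h(z)=t^{-4}E(t^D)$. Let
\[
p=2\Var(V_{\x})^{1/2},\qquad q=2\Var(V_{\x'})^{1/2},\qquad\kappa=\corr(V_{\x},V_{\x'}),
\]
so that $p,q\in(0,1]$ and $\kappa\in[0,1)$. The pairs $(\x,\x)$, $(\x',\x')$ and $(\x,\x')$ have $c=d=t/2$ with $z=p^2$, $q^2$ and $\kappa pq$, respectively. Therefore
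\begin{equation}
\label{eq:ratio}
\frac{\rho_L(K)}{r^4}=\frac{h(\kappa pq)}{\{h(p^2)h(q^2)\}^{1/2}} .
\end{equation}

Let $\mu$ and $\sigma^2$ be the mean and variance of the tilted law that gives $j$ probability $t^j\pr(D=j)/E(t^D)$. They are the first two derivatives of $\log E(t^D)$ with respect to $\log t$. For $z>0$ and $y=\log z$, the chain rule gives
\begin{equation}
\label{eq:deriv}
\frac{\mathrm d\log h}{\mathrm dy}=\frac{z(\mu-4)}{1+z},\qquad
\frac{\mathrm d^2\log h}{\mathrm dy^2}=\frac{z\,(z\sigma^2+\mu-4)}{(1+z)^2}.
\end{equation}

Since $0<t\le1$, every integer $j\ge1$ satisfies $j(j-3)(t^j-t^3)\le0$. Also, $j(j-3)$ is nondecreasing on the positive integers, and $1\le D\le N$. Hence
\[
E\{D(D-3)t^D\}\le t^3E\{D(D-3)\}\le t^3E\{N(N-3)\}=0 .
\]
This says that $\sigma^2+\mu^2\le3\mu$. It follows that $\mu\le3$ and $z\sigma^2+\mu\le4\mu-\mu^2\le4$. By \eqref{eq:deriv} and continuity at zero, $h$ is strictly decreasing on $[0,1]$, and $\log h$ is concave in $\log z$ for $0<z\le1$. Consequently
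\[
h(\kappa pq)>h(pq)\ge\{h(p^2)h(q^2)\}^{1/2},
\]
and \eqref{eq:ratio} gives $\rho_L(K)>r^4$. For $m\ge4$ we have $r^4\ge r^m=\rho_B(2^m)$.

Example~\ref{ex:small} gives the opposite inequality for $K=4$ and $K=8$. To obtain full support, replace the pair $(V_{\x},V_{\x'})$ there, with probability $\delta>0$, by two independent uniform variables on $[0,1]$. The means remain $1/2$ and the second moments are continuous in $\delta$. For small $\delta$, the hypotheses and both strict inequalities therefore persist.
\end{proof}

\end{document}
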